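\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Mcal}{\mathcal M}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for multi-channel ALOHA and CSMA]{Multi-channel ALOHA and CSMA protocols:\\ a short proof of the corrected large-deviation upper bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
K\"onig and Shafigh stated a large-deviation upper bound, with an entropy rate function, for the numbers of attempts and successes in multi-channel ALOHA and CSMA systems with Poisson arrivals and unit service times. The printed statement needs two corrections, both in line with the original argument: (1) the entropy must be multiplied by the admission rate, and (2) for ALOHA, successes must be counted as admissions minus refusals. We give a short proof of the corrected theorem for every arrival rate and every number of channels. It rests on a finite-time inequality and uses no large-deviation theory for Markov chains. For the number of messages that this ALOHA model really delivers, we prove a full large-deviation principle with a different rate function.
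\end{abstract}

\maketitle

\section{Introduction and main results}

When messages compete at random for finitely many channels, one wants to know how unlikely a long period of atypical throughput is. For the ALOHA and CSMA protocols in continuous time, the main theorem of K\"onig and Shafigh \cite[Theorem~1.6]{KS} bounds this probability in terms of the entropy of a Markov chain. We show that the bound, once correctly formulated, follows from elementary properties of relative entropy and from the fact that one time unit without admissions empties the system.

\subsection{The method; our goals}

The argument in \cite{KS} verifies a uniform ergodicity condition for each protocol and invokes the large-deviation principle (LDP) for empirical measures of Markov chains. The observables are unbounded, so it continues with a change of kernel, a truncation, Varadhan's lemma and the G\"artner--Ellis theorem. It then returns to real time by a case analysis over quadrants.

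We need none of these steps. The rate function involves an infimum over shift-invariant measures, so for an upper bound it is enough to exhibit one good measure. We tilt a block of the chain that ends with a long pause, and we repeat this block independently. The pause erases the past, so joining the blocks costs no entropy. Forcing a pause after a deterministic time $t$ costs only the factor $\e^{-\lambda}$.

The paper contains
\begin{itemize}
\item a proof of the theorem of \cite{KS}, with the two corrections of Remark~\ref{rem-corr}, by way of an inequality that holds for every $t>0$;
\item counterexamples showing that neither correction can be omitted;
\item for ALOHA, a closed form of the rate function, and a full LDP for the number of delivered messages.
\end{itemize}
The main argument is in Sections~\ref{sec-Markov} and~\ref{sec-LD}. Section~\ref{sec-quadrant} deals with the boundary of the positive quadrant. Section~\ref{sec-corr} concerns the corrections and is not used in the proof of the theorem.

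\subsection{Description of the models}

Fix $\lambda\in(0,\infty)$ and $\kappa\in\N$. Messages arrive according to a Poisson process of rate $\lambda$ at a system of $\kappa$ initially idle channels. An admitted message occupies a channel for one time unit, and a refused message disappears at once.
\begin{itemize}
\item \emph{CSMA:} A message is admitted if some channel is idle. Every admitted message is delivered.
\item \emph{ALOHA:} A message picks a channel uniformly and independently, and is admitted if that channel is idle. Otherwise it is refused and spoils the message in that channel. As in \cite[Section~3.2]{KS}, a spoiled message stays until its time unit is over, but is not delivered.
\end{itemize}
Let $A(t)$ and $N(t)$ be the numbers of arrivals and of admissions in $[0,t]$. Following \cite[(1.7) and (4.15)]{KS}, put
\begin{equation}\label{Sdef}
S(t)=\begin{cases}N(t)&\text{for CSMA},\\ 2N(t)-A(t)&\text{for ALOHA},\end{cases}
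\qquad\qquad
n(a,s)=\begin{cases}s&\text{for CSMA},\\ \frac{a+s}2&\text{for ALOHA}.\end{cases}
\end{equation}
We study $Z_t=\frac1t(A(t),S(t))$. In both cases $n(Z_t)=N(t)/t$ is the admission rate.

\subsection{Our results}

\subsubsection{The Markov chain}

Let $T_0<T_1<\dots$ be the admission times, and put
\[
Y_i=(A_i,\sigma_i)=\big(A(T_i)-A(T_{i-1}),\,T_i-T_{i-1}\big)\in\Sigma:=\N\times(0,\infty),\qquad i\ge1.
\]
To encode the empty start, set $Y_i=(1,2)$ for $i\le0$. The state at time $T_i$ is $X_i=(Y_{i-\kappa+2},\dots,Y_i)\in\Sigma^{\kappa-1}$. For $\kappa=1$ there is only one state.

In the state $x=((a_1,t_1),\dots,(a_{\kappa-1},t_{\kappa-1}))$, the last $\kappa$ admitted messages have the ages $d_0=0$ and $d_j=t_{\kappa-j}+\dots+t_{\kappa-1}$, $1\le j<\kappa$. After $r$ further time units without an admission, the number of busy channels and the probability of a refusal are
\[
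\beta_x(r)=\#\{0\le j<\kappa\colon d_j+r\le1\},\qquad
q_x(r)=\begin{cases}\one\{\beta_x(r)=\kappa\}&\text{for CSMA},\\ \beta_x(r)/\kappa&\text{for ALOHA}.\end{cases}
\]
With $G_x(r)=\int_0^rq_x(r')\,\d r'$, define a kernel from $\Sigma^{\kappa-1}$ to $\Sigma$ by
\begin{equation}\label{Wdef}
W\big(x,(k,\d r)\big)=\frac{G_x(r)^{k-1}}{(k-1)!}\,\big(1-q_x(r)\big)\,\lambda^k\e^{-\lambda r}\,\d r .
\end{equation}
This gives the two kernels of \cite[(1.5), (1.6)]{KS}. (The integral $B$ there runs from $\gamma=(1-d_{\kappa-1})_+$, as in its derivation in \cite[Section~3.2]{KS}.)

\subsubsection{Large deviations}

For a probability measure $\mu$ on $\Sigma^\kappa$, let $\mu^{(\kappa-1)}$ be the law of the first $\kappa-1$ coordinates, and put
\[
\Hcal(\mu)=H\big(\mu\mid\mu^{(\kappa-1)}\otimes W\big),
\]
where $H$ denotes relative entropy. Let $\Mcal$ be the set of those $\mu$ with $\Hcal(\mu)<\infty$ under which the first $\kappa-1$ and the last $\kappa-1$ coordinates have the same law. Let $\pi=(\pi_1,\pi_2)\colon\Sigma^\kappa\to\Sigma$ be the last coordinate. Its integral $\langle\pi,\mu\rangle$ is finite for $\mu\in\Mcal$, by Lemma~\ref{lem-upper}. For $(a,s)\in\R^2$ with $n=n(a,s)\ge0$, define
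\begin{equation}\label{Idef}
I(a,s)=\sup_{u\in\R,\,v<\lambda}\ \inf_{\mu\in\Mcal}\Big[u\big(a-n\langle\pi_1,\mu\rangle\big)+v\big(1-n\langle\pi_2,\mu\rangle\big)+n\,\Hcal(\mu)\Big],
\end{equation}
and put $I(a,s)=\infty$ if $n<0$.

\begin{theorem}[Large-deviation upper bound]\label{thm-main}
For both protocols, all $\lambda\in(0,\infty)$ and all $\kappa\in\N$, the following holds with $S$ and $I$ as in \eqref{Sdef} and \eqref{Idef}.
\begin{enumerate}
\item[(i)] For every closed set $F\subseteq\R^2$,
\begin{equation}\label{UB}
\limsup_{t\to\infty}\frac1t\log\P(Z_t\in F)\le-\inf_FI.
\end{equation}
\item[(ii)] The function $I\colon\R^2\to[0,\infty]$ is convex, has compact level sets and has exactly one zero.
\item[(iii)] The family $(Z_t)_{t>0}$ is exponentially tight. More precisely, $|S(t)|\le A(t)$ and $\P(A(t)>Kt)\le\e^{-(K-2\lambda)t}$ for all $K,t>0$.
\item[(iv)] The bound \eqref{UB} also holds for every relatively closed subset $F$ of $(0,\infty)^2$. The restriction of $I$ to $[0,\infty)^2$ has exactly one minimizer. This point lies in $(0,\infty)^2$, except for ALOHA with $\lambda\ge\kappa$.
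\end{enumerate}
\end{theorem}

Parts (i)--(iii) are proved in Section~\ref{sec-LD} and part (iv) in Section~\ref{sec-quadrant}. The upper bound comes from the following estimate.

\begin{prop}[Finite-time bound]\label{prop-finite}
For both protocols, all $t>0$ and all $z\in\Z^2$,
\[
\P\big((A(t),S(t))=z\big)\le\exp\Big(\lambda-(t+1)\,I\Big(\frac z{t+1}\Big)\Big).
\]
\end{prop}

\begin{remark}[The two corrections]\label{rem-corr}
Taken literally, \cite[Theorem~1.6]{KS} is false. Theorem~\ref{thm-main} is the statement that the argument in \cite{KS} addresses. Apart from the order of the two coordinates, which is transposed in one display there, it differs from the printed version in two ways.

(1) The printed rate functions have $\Hcal(\mu)$ in place of $n\Hcal(\mu)$. The factor $n$ is present in the formulas that are actually used, from the proof of \cite[Corollary~4.2]{KS} onwards. Where $n\ge1$, our bound implies the printed one. Where $n<1$, the printed one can fail.

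(2) For ALOHA, \cite{KS} identifies the number of delivered messages with $2N(t)-A(t)$, up to boundary terms. This subtracts a spoiled message once for every time it is hit. The bound holds for $2N(t)-A(t)$, which can be negative, but it fails for the number of delivered messages.

The counterexamples are in Section~\ref{sec-counter}.\hfill$\Diamond$
\end{remark}

\subsubsection{Explicit formulas for ALOHA}

Put $\rho=\lambda/\kappa$ and $\ell(x\mid y)=x\log\frac xy-x+y$.

\begin{prop}[The ALOHA rate function]\label{prop-explicit}
For ALOHA, with $n=\frac{a+s}2$,
\[
I(a,s)=\ell(a-n\mid\rho n)+\ell\big(n\mid\rho(\kappa-n)\big)\qquad\text{if }0<n\le a\text{ and }n<\kappa.
\]
Moreover $I(0,0)=\lambda$, and $I=\infty$ at all other points. The zero of $I$ is $\big(\lambda,\lambda\frac{1-\rho}{1+\rho}\big)$.
\end{prop}

The next result supplies what the printed theorem was meant to give for ALOHA, together with a matching lower bound.

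\begin{prop}[LDP for the delivered messages]\label{prop-deliver}
For ALOHA, let $D(t)$ be the number of messages delivered by time $t$. For $u,w\in\R$, let $y(u,w)$ be the positive solution of
\begin{equation}\label{ydef}
y\e^y=\rho\e^u\big(\e^{\rho\e^u}-1+\e^w\big).
\end{equation}
Then $\frac1t(A(t),D(t))$ is exponentially tight and satisfies the LDP on $\R^2$ with the good convex rate function
\[
(a,s)\mapsto\sup_{u,w\in\R}\big[ua+ws+\lambda-\kappa\,y(u,w)\big].
\]
The only zero of this function is $\big(\lambda,\lambda\frac{\e^{-\rho}}{1+\rho}\big)$.
\end{prop}

The proofs are in Sections~\ref{sec-explicit} and~\ref{sec-deliver}.

\subsection{Related literature}

The models, the Markov chain and the entropy formula are due to \cite{KS}, and we know of no other proof of the upper bound. The fact that a lag longer than one erases the past is used there to check uniform ergodicity. Slotted protocols are treated in \cite{KK}.

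Our tools are classical. Csisz\'ar \cite{C} obtained a non-asymptotic Sanov bound by comparing the entropy of a joint law with that of its averaged marginal. Markov counterparts of his results are in \cite{CCC,Sch}, and the chain rule combined with Jensen's inequality is a basic step in \cite{DE}. Repeating a finite-volume Gibbs measure independently and averaging over shifts is a standard device in the proof of the variational principle of statistical mechanics; see \cite{R}. Cerf \cite{Ce} derives a finite-time bound for Feller chains by a different route, using martingales and the minimax theorem. What we add is that, for the present systems, the block construction has no boundary error and applies directly at a deterministic time.

Lemma~\ref{lem-upper} is the easy half of the Donsker--Varadhan variational formula \cite{DV}. To find the zero of $I$ we use the regenerative solution of Poisson's equation, which goes back to \cite{DVe}. General LDPs for Markov additive and renewal-reward processes are proved in \cite{NN,Z}; we do not use them. A single ALOHA channel is a counter of type~I in the sense of renewal theory \cite{F}, and Section~\ref{sec-deliver} follows the usual treatment of such counters.

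\section{Markov approach}\label{sec-Markov}

In this section and the next, both protocols are treated together.

\subsection{The kernel}

At most $\kappa$ messages are in service at any time, and they leave in order of admission. So only the last $\kappa$ admitted messages matter. Given the past up to $T_i$, with $X_i=x$, and until the next admission, the refused and the admitted arrivals form independent Poisson processes with intensities $\lambda q_x$ and $\lambda(1-q_x)$. Hence $\sigma_{i+1}$ has the density $\lambda(1-q_x(r))\e^{-\lambda(r-G_x(r))}$, and given $\sigma_{i+1}=r$, the variable $A_{i+1}-1$ is Poisson with mean $\lambda G_x(r)$. In other words, $Y_{i+1}$ has the conditional law $W(x,\cdot)$. In particular, $(Y_i)_{i\ge1}$ is independent of $T_0$.

Write $\P_x$ for the law of the chain started at $X_0=x$. A message of age greater than one does not contribute to $\beta$. This gives the \emph{restart property}:
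\begin{equation}\label{restart}
\text{if the last lag in $x$ exceeds $1$, then $(Y_i)_{i\ge1}$ has the same law under $\P_x$ as under $\P$.}
\end{equation}
For $\kappa=1$ the conclusion always holds. Since $q_x$ vanishes on $(1,\infty)$, we also have $G_x\le1$ and
\begin{equation}\label{pause}
W\big(x,(1,\d r)\big)=\lambda\e^{-\lambda r}\,\d r\quad\text{on }(1,\infty),\qquad\text{for every }x.
\end{equation}
Finally, let $\theta=(u,v)\in\Theta:=\R\times(-\infty,\lambda)$. Summing \eqref{Wdef} over $k$ gives
\begin{equation}\label{mgf}
\E_x\big[\e^{\theta\cdot Y_1}\big]=\int_0^\infty\lambda\e^u\,\e^{-(\lambda-v)r+\lambda\e^uG_x(r)}\big(1-q_x(r)\big)\,\d r\le\frac{\lambda\e^u}{\lambda-v}\,\e^{\lambda\e^u}.
\end{equation}

\subsection{Two entropy estimates}

We use three standard properties of relative entropy; see \cite[Section~1.4 and Appendix~C]{DE}.
\begin{itemize}
\item \emph{Entropy inequality:} $\langle f,\mu\rangle\le H(\mu\mid\nu)+\log\langle\e^f,\nu\rangle$ if $f$ is non-negative or $\mu$-integrable.
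\item \emph{Chain rule:} the relative entropy of two joint laws is the sum of the expected relative entropies of their successive conditional laws.
\item \emph{Convexity:} $H$ satisfies Jensen's inequality jointly in its two arguments. Hence so does $\Hcal$, since $\mu\mapsto\mu^{(\kappa-1)}\otimes W$ is linear.
\end{itemize}
Put
\[
\Lambda(\theta)=\sup_{\mu\in\Mcal}\big[\theta\cdot\langle\pi,\mu\rangle-\Hcal(\mu)\big].
\]
Then \eqref{Idef} reads
\begin{equation}\label{ILambda}
I(a,s)=\sup_{(u,v)\in\Theta}\big[ua+v-n\Lambda(u,v)\big],\qquad n=n(a,s)\ge0.
\end{equation}
The next two lemmas bound $\Lambda$ from above and from below. In particular, they show that it is finite on $\Theta$.

\begin{lemma}[Test functions]\label{lem-upper}
The integral $\langle\pi,\mu\rangle$ is finite for every $\mu\in\Mcal$. For $\theta\in\Theta$ and bounded measurable $h\colon\Sigma^{\kappa-1}\to\R$,
\[
\Lambda(\theta)\le\log\sup_x\E_x\big[\e^{\theta\cdot Y_1+h(X_1)-h(x)}\big].
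\]
\end{lemma}

\begin{proof}
Apply the entropy inequality with $\nu=\mu^{(\kappa-1)}\otimes W$. The choice $f=\frac\lambda2(\pi_1+\pi_2)$, together with \eqref{mgf}, gives the first claim. For the second, take
\[
f(y_1,\dots,y_\kappa)=\theta\cdot y_\kappa+h(y_2,\dots,y_\kappa)-h(y_1,\dots,y_{\kappa-1}).
\]
The two $h$-terms have the same $\mu$-integral, so $\langle f,\mu\rangle=\theta\cdot\langle\pi,\mu\rangle$.
\end{proof}

\begin{lemma}[Blocks that end with a pause]\label{lem-block}
For $\theta\in\Theta$ and every integer $n\ge0$,
\[
\zeta_n:=\E\big[\e^{\theta\cdot(Y_1+\dots+Y_n)};\,\sigma_n>1\big]\le\e^{n\Lambda(\theta)}.
\]
\end{lemma}

\begin{proof}
We have $\zeta_0=1$, so let $n\ge1$. Then $0<\zeta_n<\infty$ by \eqref{pause} and \eqref{mgf}. Let $P$ be the law of $(Y_1,\dots,Y_n)$, and let $Q$ have the density $\zeta_n^{-1}\e^{\theta\cdot(Y_1+\dots+Y_n)}\one\{\sigma_n>1\}$ with respect to $P$. Since $\Theta$ is open, \eqref{mgf} shows that $Q$ has finite first moments.

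Let $(\xi_i)_{i\in\Z}$ be a sequence whose blocks $(\xi_{jn+1},\dots,\xi_{jn+n})$, $j\in\Z$, are independent with law $Q$. Put $x_i=(\xi_{i-\kappa+2},\dots,\xi_i)$ and
\[
\mu=\frac1n\sum_{i=1}^n\operatorname{Law}(x_{i-1},\xi_i).
\]
The two $(\kappa-1)$-marginals of $\mu$ agree, because $x_0$ and $x_n$ have the same law.

Let $Q_i$ be the conditional law of $\xi_i$ given $(\xi_j)_{j<i}$. Since the blocks are independent, $Q_1,\dots,Q_n$ are the successive conditional laws of $Q$. The lag in $\xi_0$ exceeds one. So by \eqref{restart}, the successive conditional laws of $P$ along $(\xi_1,\dots,\xi_n)$ are $W(x_0,\cdot),\dots,W(x_{n-1},\cdot)$. The chain rule and convexity give
\[
H(Q\mid P)=\sum_{i=1}^n\E\big[H\big(Q_i\mid W(x_{i-1},\cdot)\big)\big]=\sum_{i=1}^n\E\big[\Hcal(\delta_{x_{i-1}}\otimes Q_i)\big]\ge n\Hcal(\mu).
\]
By the definition of $Q$, the left-hand side equals $n\,\theta\cdot\langle\pi,\mu\rangle-\log\zeta_n$, which is finite. Thus $\mu\in\Mcal$, and
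\[
\log\zeta_n\le n\big[\theta\cdot\langle\pi,\mu\rangle-\Hcal(\mu)\big]\le n\Lambda(\theta).\qedhere
\]
\end{proof}

\section{Large deviations}\label{sec-LD}

\begin{proof}[Proof of Proposition~\ref{prop-finite}]
The event in question is empty or has the form $\{A(t)=k,\,N(t)=n\}$ with integers $k,n\ge0$. Let $p$ be its probability. Let $E$ be the event that, in addition, nothing arrives in $(t,t+1]$, so that $\P(E)=\e^{-\lambda}p$.

On $E$, the time $T_n$ is the first arrival after $t+1$, and we have $A(T_n)=k+1$ and $\sigma_n>1$. Given $E$, the waiting time $T_n-(t+1)$ is exponential with rate $\lambda$, like $T_0$. Fix $\theta=(u,v)\in\Theta$ and put $c=\E[\e^{u+vT_0}]\in(0,\infty)$. Since $(A(T_n),T_n)=(1,T_0)+Y_1+\dots+Y_n$, we get
\[
c\,\e^{uk+v(t+1)}\,\P(E)=\E\big[\e^{uA(T_n)+vT_n};\,E\big]\le\E\big[\e^{uA(T_n)+vT_n};\,\sigma_n>1\big]=c\,\zeta_n .
\]
By Lemma~\ref{lem-block}, $p\le\exp\big(\lambda-uk-v(t+1)+n\Lambda(\theta)\big)$. Optimize over $\theta$ and use \eqref{ILambda}.
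\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(i)--(iii)]
\textbf{Step 1: Tightness, convexity and level sets.}
We have $|S(t)|\le A(t)$ because $0\le N(t)\le A(t)$. Also $\E[\e^{A(t)}]=\e^{\lambda(\e-1)t}\le\e^{2\lambda t}$. Markov's inequality gives (iii).

By \eqref{ILambda}, $I$ is a supremum of affine functions on a closed half-plane, and it is infinite elsewhere. So it is convex and lower semicontinuous. For $v=\lambda-\lambda\e^u$, the substitution $r\mapsto r-G_x(r)$ shows that the integral in \eqref{mgf} equals one. Lemma~\ref{lem-upper} with $h=0$ therefore gives
\begin{equation}\label{Poisson}
\Lambda(u,\lambda-\lambda\e^u)\le0,\qquad u\in\R.
\end{equation}
Taking $u=0$ and $u=1$, we get $I(a,s)\ge\max\{0,a-2\lambda\}$. Next, $\pi_1\ge1$ implies $\Lambda(u,0)\le u$ for $u\le0$, so $I(a,s)=\infty$ if $n>a$. Hence the level set $\{I\le C\}$ lies in $\{0\le n\le a\le C+2\lambda\}$ and is compact.

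\medskip
\textbf{Step 2: The upper bound.}
Let $F$ be any set and $K>0$. On $\{A(t)\le Kt\}$, the vector $Z_t$ takes at most $(Kt+1)^2$ values, all in $[-K,K]^2$. If $z_t$ is the most likely of those that lie in $F$, then
\[
\P(Z_t\in F)\le(Kt+1)^2\,\P(Z_t=z_t)+\e^{-(K-2\lambda)t}.
\]
If there is no such value, the first term is absent. Since $K$ is arbitrary and $[-K,K]^2$ is compact, \eqref{UB} follows once we know that
\begin{equation}\label{local}
\limsup\frac1t\log\P(Z_t=z_t)\le-\inf_FI
\end{equation}
whenever points $z_t\in F$ converge to some $z\in\R^2$ along a sequence $t\to\infty$. By Proposition~\ref{prop-finite} and lower semicontinuity, the left-hand side of \eqref{local} is at most $-I(z)$. If $F$ is closed, then $z\in F$. This proves (i).

\medskip
\textbf{Step 3: The zero.}
Part (i) with $F=\R^2$ shows that $\inf I=0$, and the infimum is attained by Step~1. For uniqueness, we bound $\Lambda$ near the origin.

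Let $\tau=\min\{i\ge1\colon\sigma_i>1\}$. By \eqref{pause}, $\E_x[\tau]\le\e^\lambda$. Hence $\E_x\big[\sum_{i=1}^\tau|Y_i|\big]\le\e^\lambda\sup_{x'}\E_{x'}[|Y_1|]$, which is finite by \eqref{mgf}. Put
\[
m=\frac{\E[Y_1+\dots+Y_\tau]}{\E[\tau]}\in(0,\infty)^2,\qquad g(x)=\E_x\Big[\sum_{i=1}^\tau(Y_i-m)\Big].
\]
The function $g$ is bounded. By \eqref{restart} and the choice of $m$, we have $g(X_1)=0$ on $\{\tau=1\}$. Conditioning on the first step therefore shows that
\[
\Delta=Y_1-m+g(X_1)-g(x)
\]
has mean zero under every $\P_x$. By \eqref{mgf}, $\sup_x\E_x[\e^{\lambda|\Delta|/2}]<\infty$. The inequality $\e^r\le1+r+r^2\e^{|r|}$ then yields a constant $C$ such that $\E_x[\e^{\theta\cdot\Delta}]\le1+C|\theta|^2$ for all $x$ and all $|\theta|\le\lambda/4$. Lemma~\ref{lem-upper} with $h=\theta\cdot g$ gives
\[
\Lambda(\theta)\le\theta\cdot m+C|\theta|^2,\qquad|\theta|\le\lambda/4.
\]
If $I(a,s)=0$, then \eqref{ILambda} implies $\theta\cdot\big((a,1)-nm\big)\le Cn|\theta|^2$ for all small $\theta$. This forces $(a,1)=nm$. Thus $n=1/m_2$ and $a=m_1/m_2$, which determines $(a,s)$ and completes the proof of (ii).
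\end{proof}

\section{Restriction to the quadrant}\label{sec-quadrant}

A relatively closed subset of $(0,\infty)^2$ may accumulate at the axes, and for ALOHA the zero of $I$ may lie outside the quadrant. We settle both points here, after computing the ALOHA rate function.

\subsection{The ALOHA rate function}\label{sec-explicit}

\begin{proof}[Proof of Proposition~\ref{prop-explicit}]
Let $R(x)=\int_0^\infty\beta_x(r)\,\d r\in[1,\kappa]$ be the total remaining service time. It decreases at rate $\beta_x=\kappa q_x$ and jumps by one at an admission. So $R(X_1)-R(x)=1-\kappa G_x(\sigma_1)$ holds $\P_x$-almost surely.

Given $\theta=(u,v)\in\Theta$, take $h=\eta R$ with $\eta=(\lambda\e^u-\lambda+v)/\kappa$. As in \eqref{mgf},
\[
\E_x\big[\e^{\theta\cdot Y_1+h(X_1)-h(x)}\big]=\lambda\e^{u+\eta}\int_0^\infty\e^{-(\lambda-v)(r-G_x(r))}\big(1-q_x(r)\big)\,\d r=\frac{\lambda\e^{u+\eta}}{\lambda-v}=:\e^L
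\]
for every $x$. Lemma~\ref{lem-upper} gives $\Lambda(\theta)\le L$. Conversely, apply \eqref{pause} to the last step and then iterate the identity above, using that $h$ is bounded. This gives
\[
\zeta_{j+1}\ge c_1\,\E\big[\e^{\theta\cdot(Y_1+\dots+Y_j)}\big]\ge c_2\,\e^{jL}
\]
with $c_1,c_2>0$ independent of $j$. Lemma~\ref{lem-block} now gives $\Lambda(\theta)\ge L$.

Substituting $\Lambda(\theta)=L$ and $v=\lambda-\lambda\e^w$ in \eqref{ILambda}, we obtain for $n\ge0$
\begin{equation}\label{split}
I(a,s)=\sup_{u\in\R}\big[u(a-n)-\rho n(\e^u-1)\big]+\sup_{w\in\R}\big[wn-\rho(\kappa-n)(\e^w-1)\big].
\end{equation}
Evaluating the two suprema gives the stated formula. It vanishes exactly when $a-n=\rho n$ and $n=\rho(\kappa-n)$, that is, when $a=\lambda$ and $n=\lambda/(1+\rho)$.
\end{proof}

\subsection{The boundary}

\begin{proof}[Proof of Theorem~\ref{thm-main}(iv)]
\textbf{Step 1: The minimizer.}
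For CSMA, the zero found in Section~\ref{sec-LD} lies in $(0,\infty)^2$. For ALOHA, both terms of \eqref{split} are convex. Where $I$ is finite, the second term is strictly convex in $n$, and the first is strictly convex in $a$ for fixed $n>0$. So $I$ is strictly convex on $\{I<\infty\}$. This set meets $[0,\infty)^2$ and the level sets are compact, so there is exactly one minimizer on $[0,\infty)^2$. By convexity, it is an interior point if and only if the zero of $I$ is one, that is, if and only if $\rho<1$.

\medskip
\textbf{Step 2: Relatively closed sets.}
We verify \eqref{local}. Its left-hand side is at most $-I(z)$, so we may assume that $z\notin F$ and $I(z)<\infty$. Then $z=(a,s)$ lies on the boundary of the quadrant, and $0\le n\le a$.

If $n>0$, then $s=0$, the protocol is ALOHA and $a=2n$. By Proposition~\ref{prop-explicit}, $n<\kappa$ and $I$ is continuous at $z$. Hence $I(z)=\lim I(z_t)\ge\inf_FI$, as required.

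If $n=0$, then \eqref{ILambda} forces $a=0$, so $z=0$. Write $tz_t=(k,j)$, which we may assume to be a possible value of $(A(t),S(t))$. For large $t$ we have $2(k+1)<t$. So $k$ arrival times split $[0,t]$ into $k+1$ intervals, one of which is longer than two. Shortening that interval by one, with the channel choices kept, changes no admission decision. For each of the $k+1$ possible intervals, this operation is a translation of the vector of arrival times. On $\{A(t)=k\}$, that vector has the constant density $\lambda^k\e^{-\lambda t}$. Together with Proposition~\ref{prop-finite} at time $t-1$, this gives
\[
\P(Z_t=z_t)\le(k+1)\,\e^{-\lambda}\,\P\big((A(t-1),S(t-1))=(k,j)\big)\le t\,\e^{-tI(z_t)}.
\]
Since $z_t\in F$, \eqref{local} follows.
\end{proof}

\section{Delivered messages and the printed statement}\label{sec-corr}

\subsection{Delivered messages in ALOHA}\label{sec-deliver}

Here, and only here, we use the G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ}. We need the following form. Let $V_t$ be random vectors in $\R^2$ such that $\frac1t\log\E[\e^{t\,\xi\cdot V_t}]\to\psi(\xi)$ for all $\xi\in\R^2$, where $\psi$ is finite and differentiable. Then $V_t$ satisfies the LDP with the good convex rate function $\psi^*(z)=\sup_\xi[\xi\cdot z-\psi(\xi)]$.

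\begin{proof}[Proof of Proposition~\ref{prop-deliver}]
Exponential tightness follows from $0\le D(t)\le A(t)$. The channels are independent, and each receives a Poisson stream of rate $\rho$. Let $A'(t)$ and $D'(t)$ be the counts for one channel. Fix $u,w\in\R$, write $y=y(u,w)$, and put
\[
M(t)=\e^{\rho t}\,\E\big[\e^{uA'(t)+wD'(t)}\big].
\]
An admitted message is hit a Poisson number of times with mean $\rho$, and it is delivered exactly when this number is zero. So a complete service period contributes the factor $\e^u\e^{-\rho}(\e^{\rho\e^u}-1+\e^w)$ to the expectation, and afterwards the channel starts afresh.

For $t\ge1$, either nothing arrives by time $t-1$, or we condition on the first arrival time in $[0,t-1]$. Using \eqref{ydef}, we find
\[
M(t)=M(1)+y\e^y\int_0^{t-1}M(r)\,\d r,\qquad t\ge1.
\]
The function $t\mapsto\e^{yt}$ solves the same equation. On $[0,1]$ we have $c_1\e^{yt}\le M(t)\le c_2\e^{yt}$ for some $c_1,c_2\in(0,\infty)$. The equation extends these bounds from $[0,j]$ to $[0,j+1]$ for every $j\in\N$. Therefore
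\[
\lim_{t\to\infty}\frac1t\log\E\big[\e^{uA(t)+wD(t)}\big]=\kappa\,y(u,w)-\lambda=:\psi(u,w).
\]
This function is smooth, so the LDP follows. The only zero of $\psi^*$ is $\nabla\psi(0,0)$. Differentiating \eqref{ydef} at the origin, where $y=\rho$, gives $\nabla\psi(0,0)=\big(\lambda,\lambda\frac{\e^{-\rho}}{1+\rho}\big)$.
\end{proof}

\subsection{Both corrections are needed}\label{sec-counter}

Let $I^\circ$ be the printed rate function, that is, \eqref{Idef} with $\Hcal(\mu)$ in place of $n\Hcal(\mu)$.

\medskip
\emph{The factor $n$.} Take either protocol, any $\kappa$, and $\lambda=\frac14$. Put $b=\frac12\log2-\frac14>0$. Under the doubled arrival rate $\frac12$, Theorem~\ref{thm-main} shows that $Z_t$ converges in probability to a point $z'=(\frac12,s')\in(0,\infty)^2$ with $0<n(z')\le\frac12$. Let $F\subset(0,\infty)^2$ be the closed ball of small radius $\eps$ around $z'$. On $[0,t]$, the system with rate $\frac14$ has the density $2^{-A(t)}\e^{t/4}$ with respect to the system with rate $\frac12$. Hence
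\[
\liminf_{t\to\infty}\frac1t\log\P(Z_t\in F)\ge-(b+\eps).
\]
On $F$ we have $0<n\le\frac34$. Choosing $(u,v)=\frac1n(\log2,-\frac14)$ and using \eqref{Poisson}, we get
\[
I^\circ(a,s)\ge\tfrac1n\big(a\log2-\tfrac14\big)-\Lambda\big(\log2,-\tfrac14\big)\ge\tfrac43(b-\eps),\qquad(a,s)\in F.
\]
For $\eps<b/7$, the upper bound with $I^\circ$ therefore fails on $F$.

\medskip
\emph{The ALOHA success count.} Take any $\lambda$ and $\kappa$. By Proposition~\ref{prop-deliver}, $\frac1t(A(t),D(t))$ converges in probability to $\big(\lambda,\lambda\frac{\e^{-\rho}}{1+\rho}\big)$. Since $\e^{-\rho}>1-\rho$, this point is not the zero of $I$. So $\inf_FI>0$ for a small closed ball $F$ around it. We also have $I^\circ\ge I/\max\{1,n\}$: this is clear for $n\le1$, and for $n>1$ it follows on replacing $(u,v)$ by $(u,v)/n$. Thus $\inf_FI^\circ>0$ as well. But the probability that $\frac1t(A(t),D(t))$ lies in $F$ tends to one. So neither $I$ nor $I^\circ$ gives a valid upper bound for the delivered messages.

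\end{document}
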